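# On the Limits of Discrepancy Measures in Unsupervised Domain Adaptation: Optimal Separations and Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Liu and Mao gave four examples in which their Posterior Target Label Uncertainty (PTLU) reflects the hardness of unsupervised domain adaptation while various discrepancy measures do not. We determine how far such separations can be pushed. A measure has *order $k$* if it sees the source distribution only through the joint predictions of $k$ hypotheses at a time. The $\mathcal H\Delta\mathcal H$ divergence, the $\mathcal Y$-discrepancy, transfer exponents and moduli of transfer all have order two. For $M$ hypotheses and $m$ source examples, we prove that the best measure of order $k$ misjudges the required sample size by the worst-case factor
$$\Theta\big(1+\min\{\ln M/\ln k,\; m/k^2\}\big).$$
In particular, two sources that no pairwise measure can distinguish may require $m$ and $\Omega(m^2)$ examples, and no larger gap is possible. At VC dimension $d$, the factor is $\Theta(d)$ for every order from $2$ to $2^d/(4d)$, and equals $1$ from order $2^{d+1}-1$ on. In both settings we also find the exact leading constant over a wide range of large $k$. The results hold for PTLU and for the optimal target risk.

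## 1 Introduction

In unsupervised domain adaptation (UDA), labels are available in a source domain while predictions are required in a target domain. Before collecting those labels, one would like to know how many are needed, and which of several sources is the most useful.

The usual tool is a measure of relatedness between the source distribution $p$ and the target distribution $q$. The $f$-divergences and Wasserstein distances ignore the hypothesis class $\mathcal H$. The $\mathcal H\Delta\mathcal H$ divergence (Ben-David et al., 2010), the $\mathcal Y$-discrepancy (Mohri and Muñoz Medina, 2012) and the transfer exponent (Hanneke and Kpotufe, 2019) take it into account. Hanneke and Kpotufe (2024) refine many such measures into *moduli of transfer*, for which they prove minimax rates. A minimax rate describes the hardest problem with a given modulus. It leaves open how much easier another problem with that modulus can be.

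Dong et al. (2025) instead place a prior on the ground truth and measure hardness by the optimal risk and by PTLU, the posterior entropy of a target label. Their four examples expose failures of five particular measures. They do not say whether a better discrepancy measure would repair these failures, or how large the unavoidable error is.

We answer both questions. With noiseless labels, each of the hypothesis-dependent measures above sees $p$ only through the predictions of *pairs* of hypotheses. We allow a measure to use the joint predictions of every $k$-tuple, together with the entire prior and the entire target distribution. We then compute the factor by which the best such measure can misjudge the sample size.

We are not aware of an earlier determination of this factor. The nearest results bound Bayesian risk or information through the VC dimension (Haussler, Kearns and Schapire, 1994) or through pairwise distances (Haussler and Opper, 1997). The impossibility results of Ben-David and Urner (2012) rely on marginals that are unknown to the learner, whereas ours are known. Our examples use Chebyshev moment matching in the form employed by Wu and Yang (2019) for support size estimation, and the soft covering argument of Han and Verdú (1993). Our main comparison bound uses Lindeberg's replacement method.

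Our contributions are the following.

- We determine the optimal factor, up to constants, for all values of $k$, $M$ and $m$ (Theorem 1).
- We show that at VC dimension $d$, raising the order from $2$ to $2^d/(4d)$ gains at most a constant (Theorem 2).
- We prove an inequality between the learning curves of any two sources that agree to order $k$, which yields exact leading constants (Theorem 3).
- We construct examples that attain these bounds and defeat, simultaneously, all five measures examined by Dong et al. (Theorems 4 and 5).

All proofs are in the Appendix, which begins with a table of notation.

## 2 Problem Formulation

Labels are binary. We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$, and $d_{\rm TV}$ denotes total variation distance. Constants hidden by $O_\epsilon$ and $\Theta_\epsilon$ depend only on $\epsilon$.

**Model of Nature.** A UDA class is a distribution over triples $(p,q,f)$. We consider classes with a single pair $(p,q)$, as in Examples 1–3 of Dong et al. The classifier $F$ is drawn from a prior $\pi_F$ on a finite class $\mathcal H$ of measurable functions $\mathcal X\to\{0,1\}$. The sample $s_m$ consists of $m$ independent inputs from $p$, labeled by $F$. An unlabeled target sample carries no information in this setting and is omitted.

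**Model of Learner.** The learner knows the UDA class. Its posterior $\rho(\cdot|s_m)$ is $\pi_F$ conditioned on agreement with the sample. For any distribution $\rho$ on $\mathcal H$, put $\rho^{\rm A}(y|x)=\rho\{h:h(x)=y\}$. The optimal learner predicts the label that is more probable under the posterior.

**Performance Metrics.** Let $\phi(u)$ be either $2\min\{u,1-u\}$ or the binary entropy in bits, and define
$$\Phi(\rho)=\mathbb E_{z\sim q}\,\phi\big(\rho^{\rm A}(1|z)\big),\qquad \Phi_m(p)=\mathbb E\,\Phi\big(\rho(\cdot|s_m)\big).$$
The first choice gives $2R_m^*(p)$, twice the optimal target risk. The second gives the expected PTLU, which is at least $2R_m^*(p)$. Both lie in $[0,1]$, and by concavity neither increases when examples are added. *Every result below holds for both choices.*

**Model of Measure.** The *pattern* of an input $x$ is the vector $(h(x))_{h\in\mathcal H}$. We write $p\equiv_k p'$ if $(h_1(x),\dots,h_k(x))$ has the same law under $p$ and $p'$ for all $h_1,\dots,h_k\in\mathcal H$. Equivalently, every polynomial of degree at most $k$ in the pattern has the same mean under both sources.

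A *measure of order $k$* is any function of $(\mathcal H,\pi_F,q,p)$ that is unchanged when $p$ is replaced by a source $p'\equiv_k p$. Its value need not be a number. For example, the list of transfer exponents and moduli for all possible $f\in\mathcal H$ is one measure of order two.

The smallest valid upper bound on $\Phi_m(p)$ that has order $k$ is $\sup_{p'\equiv_k p}\Phi_m(p')$. We ask how many examples this bound needs in order to certify what $m$ examples actually achieve. For $\epsilon\in(0,1)$, consider the requirement
$$\Phi_{\kappa m}(p')\le \Phi_m(p)+\epsilon\qquad\text{whenever }p\equiv_k p'. \tag{1}$$
The *inflation factor* $\kappa_\epsilon(k,M,m)$ is the least integer $\kappa\ge1$ for which (1) holds for all $\mathcal X$, $\pi_F$, $q$ and $|\mathcal H|\le M$. Similarly, $\kappa^{\rm VC}_\epsilon(k,d)$ is the least integer $\kappa\ge1$ that works for all $m\ge1$ and all finite classes of VC dimension at most $d$.

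## 3 Optimal Factors, Comparison Bounds, and Examples

### 3.1 Optimal Inflation Factors

Put $A_\epsilon=\ln\frac1{1-\epsilon}$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Uniformly over $k\ge2$, $M\ge2$ and $m\ge1$,*
$$\kappa_\epsilon(k,M,m)=\Theta_\epsilon\Big(1+\min\Big\{\frac{\ln M}{\ln k},\ \frac m{k^2}\Big\}\Big).$$
*Moreover, let $\Lambda=\ln M/(2\ln k)$. If $k$, $\Lambda$ and $m/(k^2\Lambda)$ all tend to infinity, then*
$$\kappa_\epsilon(k,M,m)=(1+o(1))\,\Lambda/A_\epsilon .$$

Thus a measure can be accurate to a constant factor only if it examines $M^{\Omega(1)}$ or $\Omega(\sqrt m)$ hypotheses jointly, and either number suffices.

When only the VC dimension is bounded, even the gain of $\ln k$ disappears.

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

*(a) Uniformly over $2\le k\le 2^d/(4d)$, we have $\kappa^{\rm VC}_\epsilon(k,d)=\Theta_\epsilon(d)$.*

*(b) If $k\to\infty$ and $\ln k=o(d)$, then $\kappa^{\rm VC}_\epsilon(k,d)=(1+o(1))\,d/A_\epsilon$.*

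*(c) If $k\ge2^{d+1}-1$, then $\kappa^{\rm VC}_\epsilon(k,d)=1$.*

Part (c) follows from known arguments (Assouad, 1983; Smolensky, 1997), and is dual to the identifiability of priors shown by Yang et al. (2013). We include it because it shows that the range of $k$ in (a) is optimal to within a factor $8d$.

### 3.2 Hardness Lower Bounds from an Equivalent Source

The next result transfers hardness from one source to every source that agrees with it to order $k$.

**Theorem 3.** *Let $\mathcal H$ have VC dimension at most $d$, and let $p\equiv_k p'$. Take integers $r\ge3$ and $\ell\ge1$ with $r\ell<k$, and set*
$$B=\frac{\ell^2}{r(1+\sqrt r)},\qquad \Gamma=\min\Big\{\frac{\ln|\mathcal H|}{\ln(1+B)},\ \Big(1+\frac1B\Big)d\Big\}.$$
*Then for all $m\le m'$,*
$$\Phi_m(p)\ \ge\ \Phi_{m'}(p')\prod_{j=0}^{m-1}\Big(1-\frac{\Gamma}{m'-j}\Big)_+-\frac1{\sqrt r}.$$

For large $k$, the choice
$$r=\lceil\ln^2k\rceil,\qquad \ell=\lfloor (k-1)/r\rfloor \tag{2}$$
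gives $B=k^{2-o(1)}$. The idea of the proof is that polynomials of degree $k$ can follow a Bayesian update unless the observed label had predictive probability below about $k^{-2}$. A sample contains on average at most about $\Gamma$ such labels. This remains true when samples are weighted by the uncertainty they leave, which makes the loss multiplicative.

Two further bounds cover small $k$ and small $m$.

**Proposition 1.** *Let $k\ge2$ and $p\equiv_k p'$.*

*(a) If $\mathcal H$ has VC dimension at most $d$, then $\Phi_{m'}(p')\le\Phi_m(p)+\sqrt{8dm/m'}$ for all $m,m'\ge1$.*

*(b) There is $C_\epsilon$, depending only on $\epsilon$, such that $\Phi_{m'}(p')\le\Phi_m(p)+\epsilon$ whenever $m'\ge C_\epsilon(m+m^2/k^2)$.*

Part (a) is a short consequence of the one-inclusion bound of Haussler, Littlestone and Warmuth (1994). Part (b) has no dependence on the class. Its proof is in the spirit of the $\chi^2$ comparison of channels by Makur and Polyanskiy (2018).

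*Remark 1.* For $k\ge3$, replacing $q$ by a target $q'\equiv_k q$ changes $\Phi_m$ by at most $k^{-1/2}$, by (4) below with $r=k$. At this extra cost, the comparison bounds also apply to measures that see the target only to order $k$.

### 3.3 Examples and Comparison with Existing Measures

In both examples the two UDA classes share the hypothesis class, the prior and the target. Only the source differs. We start from a standard moment matching lemma.

**Lemma 1.** *Let $k\ge2$, $\gamma\in(0,1)$, $\sigma\in(0,1]$ and $b=\sigma\gamma/k^2$. There are finitely supported distributions $\mu$ on $\{0\}\cup[b,\sigma]$ and $\mu'$ on $[b,\sigma]$ that have equal moments of orders $0,\dots,k-1$ and satisfy $\mu(0)\ge1-\gamma$.*

**Example 1.** Take positive integers $L,N$ and a rate $w>0$ with $w(2N+1/b)\le1$. Let $I=\{0,1\}\times[L]$. The input space consists of all subsets of $I$ and one further point $z_0$. For $i=(y,l)\in I$, define
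$$h_i(x)=\mathbb 1\{i\in x\}\quad(x\subseteq I),\qquad h_i(z_0)=y .$$
The prior is uniform on these $2L$ hypotheses, and $q$ is the point mass at $z_0$. So the task is to find the first coordinate of the true index.

Call the elements of $\{0,1\}\times[N]$ *cells*. Given $\nu\in\{\mu,\mu'\}$, generate a set $G$ of cells by choosing one of the following branches.

- For each atom $t>0$ of $\nu$: with probability $w\nu(t)/t$, include every cell independently with probability $t$.
- For each cell: with probability $w\nu(0)$, let $G$ consist of that cell alone.
- With the remaining probability, let $G=\emptyset$.

Then draw independent uniform $\xi_i\in[N]$ for $i\in I$, and output
$$x=\{i=(y,l):(y,\xi_i)\in G\}.$$
Let $p$ and $p'$ be the laws of $x$ for $\nu=\mu$ and $\nu=\mu'$, respectively. Put $g_\gamma(\lambda)=\lambda+\sqrt{\lambda/\gamma}+2$.

**Theorem 4.** *In Example 1, $p\equiv_k p'$, and $\Phi_m(p)\le e^{-(1-\gamma)wm}$ for all $m$. If $\lambda=wm'$ satisfies*
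$$N\ge\frac{\lambda}{b\gamma^2}\qquad\text{and}\qquad \ln L\ge g_\gamma(\lambda)\ln\frac eb, \tag{3}$$
*then $\Phi_{m'}(p')\ge1-6\gamma$.*

Both sources produce positive labels at rate $w$. Under $p$, the first positive label usually solves the task. Under $p'$, a positive label typically leaves a fraction of order at least $b$ of the hypotheses, almost evenly divided between the two answers. With $\sigma=1$, about $\ln L/(2\ln k)$ positive labels are then needed.

Now place $z_0$ at the origin of the plane and all other inputs on the unit circle. Both sources are singular to $q$, so their $f$-divergences from $q$ agree. Their Wasserstein distances from $q$ equal $1$. Since $p\equiv_2p'$, their $\mathcal H\Delta\mathcal H$ divergences, $\mathcal Y$-discrepancies, transfer exponents and moduli also agree, for every ground truth. Nevertheless, with the parameters of Appendix G for $k=2$ and $M=2^m$, a sample of size $m$ from $p$ gives risk below $0.01$, while $\Omega(m^2)$ examples from $p'$ leave it above $0.49$.

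**Example 2.** To reduce the VC dimension, we keep only a random subsample of the inputs of Example 1. We then restore exact equivalence by adding a little mass on inputs that at most $k$ hypotheses label positively. These inputs cannot belong to a large shattered set.

**Theorem 5.** *Let $k,d,D$ be integers with $2\le k<2^d$, $D\ge3$ and*
$$\sum_{j=0}^d\binom dj(j-D)_+>4kDd .$$
*Let $A,\delta>0$, $\gamma\in(0,1)$ and an integer $\kappa\ge1$ satisfy $g_\gamma(A\kappa)<D$. Then there are a finite class of VC dimension at most $d$, a prior, a target, sources $p\equiv_k p'$ and an integer $m\ge1$ such that*
$$\Phi_m(p)\le e^{-(1-\gamma)A}+\delta,\qquad \Phi_{\kappa m}(p')\ge1-6\gamma-\delta .$$

## 4 Concluding Remarks

The advantage of PTLU observed by Dong et al. cannot be removed by designing a better pairwise measure. It is also limited: the best pairwise measure loses at most a factor $O_\epsilon(\min\{d,m\})$ in sample size. Comparing $k$ hypotheses at a time improves the worst case only as much as Theorems 1 and 2 allow.

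We have not determined $\kappa^{\rm VC}_\epsilon$ for $2^d/(4d)<k<2^{d+1}-1$, nor the leading constant when the term $m/k^2$ is the smaller one in Theorem 1. Our comparison bounds concern noiseless binary labels and a fixed pair $(p,q)$. When the prior couples the marginals with the classifier, the bounds apply conditionally on $(p,q)$ to a learner who is told that pair.

# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $M$, $d$ | Bounds on the size and VC dimension of $\mathcal H$ |
| $p\equiv_k p'$ | Agreement on the joint predictions of any $k$ hypotheses |
| $\Phi(\rho)$ | Target uncertainty under the distribution $\rho$ on $\mathcal H$ |
| $\Phi_m(p)$ | Twice the optimal risk, or the expected PTLU |
| $\kappa_\epsilon$, $\kappa^{\rm VC}_\epsilon$ | Inflation factors, defined by (1) |
| $A_\epsilon$ | $\ln(1/(1-\epsilon))$ |
| $g_\gamma(\lambda)$ | $\lambda+\sqrt{\lambda/\gamma}+2$ |
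| $\phi_r$, $J_\ell$ | Bernstein and Fejér polynomials (Appendix B) |

## B Auxiliary Facts

**1. Bernstein polynomials.** Let $\phi_r(u)=\mathbb E\phi(\hat u)$, where $r\hat u\sim{\rm Bin}(r,u)$. This is a polynomial of degree at most $r$, and it is concave because $\phi$ is. For $r\ge3$,
$$0\le\phi_r\le\phi\le\phi_r+r^{-1/2}. \tag{4}$$
The middle inequality is Jensen's. For the risk, the last inequality follows from $2\mathbb E|\hat u-u|\le r^{-1/2}$. For the entropy, we use the Bernoulli bound
$${\rm KL}(\beta\|t)\le\frac{(\beta-t)^2}{t(1-t)}, \tag{5}$$
which gives $\phi(u)-\phi_r(u)=\mathbb E\,{\rm KL}(\hat u\|u)/\ln2\le1/(r\ln2)$.

**2. Fejér polynomials.** For $v=\sin^2\theta$ with $\theta\in[0,\pi/2]$, let
$$J_\ell(v)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2=1-\frac2{\ell^2}\sum_{i,j=1}^\ell\sin^2\big((i-j)\theta\big).$$
This is a polynomial of degree $\ell-1$ in $v$, with
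$$J_\ell(0)=1,\qquad 0\le J_\ell(v)\le\min\{1,1/(\ell^2v)\}. \tag{6}$$
For $\ell\ge2$ we also have
$$1-J_\ell(v)\ge\tfrac1{10}\min\{1,\ell^2v\}. \tag{7}$$
Indeed, if $\theta\le\pi/(2\ell)$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $1-J_\ell(v)\ge4(\ell^2-1)\theta^2/(3\pi^2)\ge\ell^2v/\pi^2$. Otherwise $\ell\sin\theta\ge\sqrt2$, so $J_\ell(v)\le1/2$.

**3. Leave-one-out bounds.** Fix finitely many inputs. Let $V$ have any law $P$ supported on their labelings by $\mathcal H$, and let $V_{-i}$ omit coordinate $i$. With entropy in nats, the chain rule gives
$$\sum_iH(V_i|V_{-i})\le H(V)\le\ln|\mathcal H|. \tag{8}$$
Join two labelings by an edge if they differ in exactly one coordinate. Haussler, Littlestone and Warmuth (1994) proved that, at VC dimension at most $d$, this graph has an orientation with all out-degrees at most $d$. Charging each edge to its tail gives
$$\sum_{\text{edges }\{\mathbf v,\mathbf v'\}}\min\{P(\mathbf v),P(\mathbf v')\}\le d. \tag{9}$$

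## C Proof of Theorem 3

Let $\Phi^r(\rho)$ be $\Phi(\rho)$ with $\phi_r$ in place of $\phi$, and put $\zeta=r^{-1/2}$. Define
$$\tau(c)=1-\big(1-(1-c)J_\ell(c)\big)^r .$$
By (6), for $c\in(0,1]$,
$$0\le\tau(c)\le\min\Big\{1,\ \frac r{\ell^2}\cdot\frac{1-c}c\Big\}. \tag{10}$$

**Step 1: a damped update is a polynomial.** Fix a distribution $\rho$ on $\mathcal H$. For an input $x$, let $c_y=\rho^{\rm A}(y|x)$, and let $\rho^{x,y}$ be $\rho$ conditioned on $h(x)=y$. We claim that
$$\Xi_\rho(x)=\sum_{y:\,c_y>0}c_y\,(1-\tau(c_y))\,\Phi^r(\rho^{x,y})$$
is a polynomial of degree at most $k$ in the pattern of $x$.

Fix $y$ and a target input $z$. Both $c=c_y$ and $a=\rho\{h:h(x)=y,\ h(z)=1\}$ are affine in the pattern of $x$. The corresponding term is
$$c\cdot\big[c^r\phi_r(a/c)\big]\cdot\Big[\frac{1-(1-c)J_\ell(c)}c\Big]^r .$$
The first bracket is a polynomial of degree at most $r$ in $(a,c)$. The second is a polynomial of degree $\ell-1$ in $c$, because $J_\ell(0)=1$. The whole expression vanishes at $c=0$ and has degree at most $1+r\ell\le k$. Summing over $y$ and averaging over $z$ proves the claim. Hence
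$$\mathbb E_p\,\Xi_\rho=\mathbb E_{p'}\,\Xi_\rho. \tag{11}$$

**Step 2: the total damping is small.** Fix inputs $x_1,\dots,x_{m'}$. Let $V=(F(x_i))_i$ have law $P$, and let $\rho_V$ be the posterior given $V$. Write $V^{(i)}$ for $V$ with coordinate $i$ flipped. The probability of the $i$-th observed label given the others is
$$c_i=\frac{P(V)}{P(V)+P(V^{(i)})}.$$
We claim that
$$\mathbb E\Big[\Phi^r(\rho_V)\sum_i\tau(c_i)\Big]\le\Gamma\,\big(\mathbb E\,\Phi^r(\rho_V)+\zeta\big). \tag{12}$$

On the support of $P$, put $W(\mathbf v)=\Phi^r(\rho_{\mathbf v})+\zeta\in[\zeta,1+\zeta]$. Let $\tilde P=PW/\mathbb EW$, and let $o_i=\tilde P(V^{(i)})/\tilde P(V)$. Since $(1+\zeta)/\zeta=1+\sqrt r$, we have $(1-c_i)/c_i\le(1+\sqrt r)\,o_i$. So (10) gives $\tau(c_i)\le\min\{1,o_i/B\}$. The left side of (12) is therefore at most
$$\mathbb EW\cdot\mathbb E_{\tilde P}\sum_i\min\{1,o_i/B\}.$$
We bound the second factor in two ways.

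First, concavity gives $\min\{1,o/B\}\le\ln(1+o)/\ln(1+B)$ for $o\ge0$. Also $\mathbb E_{\tilde P}\ln(1+o_i)=H_{\tilde P}(V_i|V_{-i})$. By (8), the factor is at most $\ln|\mathcal H|/\ln(1+B)$.

Second, an edge with $\tilde P(\mathbf v)\le\tilde P(\mathbf v')$ contributes at most $\tilde P(\mathbf v)$ at its endpoint $\mathbf v$, and at most $\tilde P(\mathbf v)/B$ at $\mathbf v'$. By (9), the factor is at most $(1+1/B)d$. This proves (12).

**Step 3: replacement.** Let $\mathbb E_j$ refer to a labeled sample of size $m'$ whose first $j$ inputs come from $p$ and whose other inputs come from $p'$. Put $\Psi_j=\mathbb E_j\Phi^r(\rho_V)$.

The examples other than number $j+1$ have the same law under $\mathbb E_j$ and $\mathbb E_{j+1}$. Condition on them, and apply (11) to the posterior they determine. This gives the equality in
$$\Psi_{j+1}\ge\mathbb E_{j+1}\big[\Phi^r(\rho_V)(1-\tau(c_{j+1}))\big]=\mathbb E_j\big[\Phi^r(\rho_V)(1-\tau(c_{j+1}))\big].$$
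Under $\mathbb E_j$ the last $m'-j$ examples are exchangeable. Hence, by (12),
$$\mathbb E_j\big[\Phi^r(\rho_V)\tau(c_{j+1})\big]=\frac1{m'-j}\,\mathbb E_j\Big[\Phi^r(\rho_V)\sum_{i>j}\tau(c_i)\Big]\le\frac{\Gamma(\Psi_j+\zeta)}{m'-j}.$$
Since $\Psi_{j+1}\ge0$, it follows that
$$\Psi_{j+1}+\zeta\ge\Big(1-\frac\Gamma{m'-j}\Big)_+(\Psi_j+\zeta).$$
Iterate this for $j=0,\dots,m-1$. By (4), $\Psi_0+\zeta\ge\Phi_{m'}(p')$. Also $\Psi_m\le\mathbb E_m\Phi(\rho_V)\le\Phi_m(p)$, because the extra examples from $p'$ cannot increase the uncertainty. $\square$

## D Proof of Proposition 1

**(a)** Let $\rho$ be the posterior after $m'$ examples from $p'$. Draw $F'\sim\rho$, independently of $F$ given the sample. For a fresh input $x\sim p'$, exchangeability and (9) give
$$\Pr\big(F'(x)\ne F(x)\big)\le2\,\mathbb E\min_y\rho^{\rm A}(y|x)\le\frac{2d}{m'+1}.$$
As $p\equiv_2p'$, the left side is unchanged if $x\sim p$.

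Let $\rho^+$ be the posterior after $m$ further examples from $p$. Then $\mathbb E\,d_{\rm TV}(\rho,\rho^+)$ is the probability that $F'$ mislabels at least one of them, which is at most $2dm/m'$. Both choices of $\phi$ satisfy $|\phi(u)-\phi(u')|\le\phi(|u-u'|)\le2\sqrt{|u-u'|}$. By Jensen's inequality,
$$\Phi_{m'}(p')\le\mathbb E\,\Phi(\rho^+)+\sqrt{8dm/m'}\le\Phi_m(p)+\sqrt{8dm/m'}.$$

**(b)** Let $\delta=\epsilon/5$, $r=\lceil\delta^{-2}\rceil$ and $\tilde\phi(u)=\phi_r(u)+\delta u(1-u)$. Then $|\tilde\phi-\phi|\le\delta$ and $0\le\tilde\phi\le2$. Moreover $\alpha\le-\tilde\phi''/2\le\alpha'$ on $[0,1]$, for positive constants depending only on $\epsilon$. Define $\tilde\Phi$ from $\tilde\phi$.

Fix $\rho$. For an input $x$, put
$$v(x)={\rm Var}_\rho F(x),\qquad \chi(x)=\frac{\mathbb E_{z\sim q}\,{\rm Cov}_\rho(F(z),F(x))^2}{v(x)},$$
with $\chi=0$ when $v=0$. This is the variance of the updated value of $\rho^{\rm A}(1|z)$ upon observing $F(x)$, averaged over $z$. By Taylor's theorem, that observation lowers the expectation of $\tilde\Phi$ by an amount between $\alpha\chi(x)$ and $\alpha'\chi(x)$. Each covariance is at most $v$ in absolute value, so $\chi\le v$.

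Take $\ell=\lfloor k/2\rfloor+1\ge2$. The covariance is linear in the pattern of $x$, the variance $v$ is quadratic, and $(1-J_\ell(v))/v$ has degree $\ell-2$ in $v$. Thus $\chi\cdot(1-J_\ell(v))$ is a polynomial of degree at most $2\ell-2\le k$ in the pattern.

Let $\eta>0$ and $K_0=10\max\{1,1/(\ell^2\eta)\}$. Splitting according to whether $v\le\eta$, and using (7), we get
$$\mathbb E_p\chi\le\eta+K_0\,\mathbb E_p[\chi(1-J_\ell(v))]=\eta+K_0\,\mathbb E_{p'}[\chi(1-J_\ell(v))]\le\eta+K_0\,\mathbb E_{p'}\chi .$$

Let $\Psi(i,j)$ be the expectation of $\tilde\Phi$ after $i$ examples from $p$ and $j$ from $p'$. Put $K=\lceil K_0\alpha'/\alpha\rceil$. Averaging the last inequality over the posterior yields
$$\Psi(i,j)-\Psi(i+1,j)\le\alpha'\eta+K\big(\Psi(i,j)-\Psi(i,j+1)\big),$$
or equivalently
$$\Psi(i,j+1)\le\Big(1-\frac1K\Big)\Psi(i,j)+\frac1K\Psi(i+1,j)+\frac{\alpha'\eta}K .$$
Choose an integer $A\ge2$ with $A/(A-1)^2\le\delta$, and set $\eta=\delta/(A\alpha'm)$. Iterating $AKm$ times gives
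$$\Psi(0,AKm)\le\mathbb E\,\Psi(Z,0)+\delta,\qquad Z\sim{\rm Bin}(AKm,1/K).$$
Chebyshev's inequality gives $\Pr(Z<m)\le\delta$, so the right side is at most $\Psi(m,0)+3\delta$. Returning from $\tilde\phi$ to $\phi$ costs another $2\delta$. Finally, $AK=O_\epsilon(1+m/k^2)$. $\square$

## E Computations in Example 1

**Proof of Lemma 1.** By scaling, assume $\sigma=1$. Let $\mathsf T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and let $\psi(t)=\mathsf T_{k-1}\big(\frac{1+b-2t}{1-b}\big)$. There are points $b=t_1<\dots<t_k=1$ with $\psi(t_i)=(-1)^{i-1}$. By Lagrange interpolation, every polynomial $f$ of degree less than $k$ satisfies
$$f(0)=\sum_ia_if(t_i),\qquad a_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$
The sign of $a_i$ is $(-1)^{i-1}$. Taking $f=1$ and $f=\psi$ gives $\sum_i a_i=1$ and $\sum_i|a_i|=\cosh(2(k-1)\theta)$, where $\tanh\theta=\sqrt b$. Hence $Z:=\sum_i(a_i)_+=\cosh^2((k-1)\theta)$. The distributions
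$$\mu=\frac1Z\Big(\delta_0+\sum_i(-a_i)_+\delta_{t_i}\Big),\qquad\mu'=\frac1Z\sum_i(a_i)_+\delta_{t_i}$$
have the required moments. By subadditivity of $\tanh$,
$$\mu(0)=1-\tanh^2((k-1)\theta)\ge1-(k-1)^2b\ge1-\gamma.\qquad\square$$

**Proof of Theorem 4.** The listed branches other than the last have total probability at most $w(1/b+2N)\le1$, so both sources are well defined.

*Equivalence.* Let $S\subseteq I$ with $1\le|S|\le k$. Condition on $\xi$, and suppose that the elements of $S$ occupy $j$ distinct cells. Then
$$\Pr(x\supseteq S\mid\xi)=w\sum_t\nu(t)\,t^{j-1},$$
with $0^0=1$. By Lemma 1 this is the same for $\mu$ and $\mu'$. The indicators $\mathbb 1\{x\supseteq S\}$ are the monomials in the pattern, so $p\equiv_kp'$.

*The source $p$.* Whatever the true index $(y,l)$, each example has probability $w\mu(0)$ of coming from a single-cell branch and having label $1$. After such an example, every consistent hypothesis has first coordinate $y$, so $\Phi(\rho)=0$. Therefore $\Phi_m(p)\le(1-w\mu(0))^m\le e^{-(1-\gamma)wm}$.

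*The source $p'$.* It suffices to treat $2R^*_{m'}$. Let $\hat P_y$ be the empirical distribution of the $L$ vectors $(h_{(y,l)}(x_j))_{j\le m'}$, $l\in[L]$. Given the inputs, this is the law of the labels conditional on $F(z_0)=y$. Thus
$$2R^*_{m'}(p')=1-\mathbb E\,d_{\rm TV}(\hat P_0,\hat P_1). \tag{13}$$

Let $G_j$ be the set of cells behind $x_j$, and let $t_j$ be its inclusion probability, with $t_j=0$ in the last branch. Let $\beta_{jy}$ be the fraction of $\{y\}\times[N]$ lying in $G_j$, so that $N\beta_{jy}\sim{\rm Bin}(N,t_j)$ given $t_j$. Define
$$P_y=\bigotimes_j{\rm Ber}(\beta_{jy}),\qquad P_*=\bigotimes_j{\rm Ber}(t_j).$$
We show that $P_y$ is close to $P_*$ and that $\hat P_y$ is close to $P_y$.

Since $\Pr(t_j>0)\le w/b$, inequality (5) gives $\mathbb E\,{\rm KL}(P_y\|P_*)\le\lambda/(bN)\le\gamma^2$. By Pinsker's inequality,
$$\mathbb E\,d_{\rm TV}(P_y,P_*)\le\gamma. \tag{14}$$

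Given all $(t_j,G_j)$, the measure $\hat P_y$ is the empirical distribution of $L$ independent draws from $P_y$. So the conditional mean of $(P_y(\mathbf v)-\hat P_y(\mathbf v))_+$ is at most $\min\{P_y(\mathbf v),\sqrt{P_y(\mathbf v)/L}\}$. Summing over $\mathbf v$, with $V\sim P_y$, we obtain
$$\mathbb E\,d_{\rm TV}(\hat P_y,P_y)\le\gamma+\Pr\big(-\ln P_y(V)>\ln(L\gamma^2)\big). \tag{15}$$

Unconditionally, $-\ln P_y(V)$ is a sum of $m'$ independent, identically distributed terms. Given $\beta=\beta_{jy}$, the $j$-th term has mean at most $\beta\ln(e/\beta)$ and second moment
$$\beta\ln^2\beta+(1-\beta)\ln^2(1-\beta)\le\beta\ln^2\beta+\beta\le\beta\ln^2(e/\beta).$$
Both upper bounds are concave on $[0,1]$, so Jensen's inequality lets us replace $\beta$ by $t_j$. Each value $t>0$ of $t_j$ is at least $b$ and has probability $w\mu'(t)/t$. With $\iota=\ln(e/b)$, the sum therefore has mean at most $\lambda\iota$ and variance at most $\lambda\iota^2$.

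By (3) and $\iota\ge\ln(1/\gamma)$, we have $\ln(L\gamma^2)\ge(\lambda+\sqrt{\lambda/\gamma})\,\iota$. Chebyshev's inequality bounds the probability in (15) by $\gamma$. Together with (14), this gives $\mathbb E\,d_{\rm TV}(\hat P_y,P_*)\le3\gamma$ for each $y$. Now apply (13). $\square$

## F Computations in Example 2

**Proof of Theorem 5.** Keep the parameters in the statement fixed, and let $\sigma\to0$ through reciprocals of integers. Use Example 1 with
$$L=\sigma^{-D},\qquad N=\sigma^{-2},\qquad m=\lceil3A\sigma^{-2}\rceil,\qquad w=A/m,\qquad m'=\kappa m .$$
Write $M=2L$. For small $\sigma$, we have $w(2N+1/b)\le1$ and $m'\le M$. Also (3) holds, since $\lambda=A\kappa$ and $g_\gamma(A\kappa)<D$. Thus Theorem 4 applies.

Draw $T=M^{4k}$ independent inputs from each of $p$ and $p'$, and let $\hat p,\hat p'$ be the empirical distributions. Each of the next three steps succeeds with probability tending to one.

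**Step 1: the hardness is preserved.** For $j\le M$, the quantity $\Phi_j(p)$ is the integral against $p^j$ of a $[0,1]$-valued function that does not depend on $p$. Among $j$ uniform indices in $[T]$, a repetition has probability at most $j^2/T$. So $|\mathbb E\Phi_j(\hat p)-\Phi_j(p)|\le j^2/T$. Changing one draw changes $\Phi_j(\hat p)$ by at most $j/T$, so its variance is at most $j^2/T$ by the Efron–Stein inequality. Consequently $\Phi_m(\hat p)-\Phi_m(p)$ and $\Phi_{m'}(\hat p')-\Phi_{m'}(p')$ tend to zero in probability.

**Step 2: exact equivalence is restored.** This correction is similar in spirit to that of Alon et al. (2003). For $S\subseteq I$ with $|S|\le k$, let
$$e(S)=\hat p(x\supseteq S)-\hat p'(x\supseteq S).$$
Since $p\equiv_kp'$, we have $\mathbb E|e(S)|\le T^{-1/2}$. Define a signed measure on the sets $x\subseteq I$ of size at most $k$ by
$$\omega(x)=\sum_{S\supseteq x,\ |S|\le k}(-1)^{|S\setminus x|}e(S).$$
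Möbius inversion gives $\sum_{x\supseteq S}\omega(x)=e(S)$ for all $|S|\le k$, including $S=\emptyset$. Hence $\hat p+(-\omega)_+$ and $\hat p'+\omega_+$ have equal total mass, and their normalizations $\tilde p,\tilde p'$ satisfy $\tilde p\equiv_k\tilde p'$.

Furthermore,
$$\mathbb E\|\omega\|_1\le2^k(2M)^kT^{-1/2}=4^kM^{-k}=o(1/M).$$
The correction moves each source by at most $\|\omega\|_1$ in total variation. For $j\le M$ it therefore changes $\Phi_j$ by at most $M\|\omega\|_1$, which tends to zero in probability.

**Step 3: the VC dimension is small.** Restrict the input space to $z_0$, the $2T$ draws and the sets of size at most $k$. This space carries $q$, $\tilde p$ and $\tilde p'$. If $d+1$ of its points are shattered, each of them is labeled $1$ by at least $2^d>k$ hypotheses. So at least $d$ of them are draws, and it suffices to show that no $d$ draws are shattered.

By the Chernoff bound, all the fractions $\beta_{jy}$ of all the draws are at most $2\sigma$, except with probability at most $4Te^{-N\sigma/3}\to0$. For single-cell branches this bound on $\beta_{jy}$ is automatic. Condition on sets of cells with this property. The values $h_i(x)$ are then independent across hypotheses and draws, and each equals $1$ with probability at most $2\sigma$.

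Fix $d$ draws. If they are shattered, each binary word of length $d$ with $j>D$ ones is realized by a hypothesis, and distinct words are realized by distinct hypotheses. A union bound over these assignments bounds the probability by
$$\prod_{j>D}\big(M(2\sigma)^j\big)^{\binom dj}=O\Big(\sigma^{\sum_j\binom dj(j-D)_+}\Big).$$
There are at most $(2T)^d=O(\sigma^{-4kDd})$ choices of the draws. By the assumption of the theorem, the total probability tends to zero.

For small $\sigma$, some outcome satisfies all three steps with total error at most $\delta$. Its sources $\tilde p,\tilde p'$ prove the theorem. $\square$

## G Proof of Theorems 1 and 2

**Upper bounds up to constants.** Proposition 1 gives $\kappa_\epsilon=O_\epsilon(1+m/k^2)$ and $\kappa_\epsilon^{\rm VC}\le\lceil8d/\epsilon^2\rceil$.

There is $k_0(\epsilon)$ such that, for $k\ge k_0$, the choice (2) is admissible and gives $r^{-1/2}\le\epsilon/2$ and $\Gamma\le\ln M/\ln k$. For $\kappa\ge2$, Theorem 3 with $m'=\kappa m$ yields
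$$\Phi_{\kappa m}(p')-\Phi_m(p)\le1-\Big(1-\frac{\Gamma}{(\kappa-1)m}\Big)_+^m+\frac1{\sqrt r}\le\frac\Gamma{\kappa-1}+\frac\epsilon2. \tag{16}$$
So $\kappa_\epsilon=O_\epsilon(1+\ln M/\ln k)$. For $k<k_0$, the same bound follows from Proposition 1(a), since the VC dimension is at most $\log_2M$.

**Sharp upper bounds.** Fix $0<A<A_\epsilon$. In the asymptotic regime of Theorem 1, the choice (2) gives $\Gamma\le\Gamma_0:=\ln M/\ln(1+B)=(1+o(1))\Lambda$. Take $\kappa=1+\lceil\Gamma_0/A\rceil$. Since $m\to\infty$, the middle expression in (16) is at most $1-e^{-A}+o(1)$, which is eventually less than $\epsilon$.

In Theorem 2(b), the same argument with $\Gamma_0=(1+1/B)d$ works uniformly for $m\ge k^2$. For $m<k^2$, Proposition 1(b) requires only a bounded $\kappa$, while $d\to\infty$. In both theorems, let $A$ increase to $A_\epsilon$.

**Lower bounds in Theorem 1.** Fix $A>A_\epsilon$, and then $\gamma$ so small that
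$$1-6\gamma>e^{-(1-\gamma)A}+\epsilon. \tag{17}$$
Given an integer $\kappa\ge1$, use Example 1 with
$$\sigma=1,\qquad w=A/m,\qquad m'=\kappa m,\qquad L=\lfloor M/2\rfloor,\qquad N=\lceil A\kappa/(b\gamma^2)\rceil .$$
There is $C=C(A,\gamma)$ such that all the conditions of Theorem 4 hold if
$$m\ge Ck^2\kappa\qquad\text{and}\qquad\ln\lfloor M/2\rfloor\ge g_\gamma(A\kappa)\ln(ek^2/\gamma). \tag{18}$$
In that case (17) shows that (1) fails for $\kappa$, and hence for every smaller integer. So $\kappa_\epsilon>\kappa$.

For a sufficiently small $c=c(A,\gamma)>0$, condition (18) holds for all integers $1\le\kappa\le c\min\{\ln M/\ln k,\,m/k^2\}$. Since $\kappa_\epsilon\ge1$, this proves the lower bound up to constants. In the asymptotic regime, (18) holds for some $\kappa=(1-o(1))\Lambda/A$, because $g_\gamma(\lambda)/\lambda\to1$. Let $A$ decrease to $A_\epsilon$.

**Lower bounds in Theorem 2.** Keep $A,\gamma$ as in (17), and choose $\delta>0$ less than half the slack there. Theorem 5 gives $\kappa^{\rm VC}_\epsilon>\kappa$ whenever $D$ satisfies its conditions and $g_\gamma(A\kappa)<D$.

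For (a), we may assume that $d$ is large. Take $D=\lfloor d/4\rfloor$. Then
$$\sum_j\binom dj(j-D)_+>2^d\Big(\frac d2-D\Big)\ge2^dD\ge4kDd,$$
so $\kappa$ may be taken proportional to $d$.

For (b), fix $\eta\in(0,1)$ and take $D=\lfloor(1-\eta)d\rfloor$. Counting the words that begin with $D+1$ ones shows that the sum is at least $2^{d-D-1}$. This eventually exceeds $4kDd$, because $\ln k=o(d)$. So we may take $\kappa=(1-o(1))D/A$. Let $\eta\to0$, and let $A$ decrease to $A_\epsilon$.

**Theorem 2(c).** Assouad (1983) proved that if $\mathcal H$ has VC dimension at most $d$, then its family of patterns, viewed as subsets of $\mathcal H$, has VC dimension at most $2^{d+1}-1$. So for each $S\subseteq\mathcal H$ with $|S|>k$, some assignment $(a_h)_{h\in S}\in\{0,1\}^S$ occurs at no input. That is,
$$\prod_{h\in S}\big(h(x)-1+a_h\big)=0\qquad\text{for all }x .$$
This identity expresses $\prod_{h\in S}h(x)$ through monomials of lower degree. By induction, every function of the pattern agrees on $\mathcal X$ with a polynomial of degree at most $k$. Hence sources $p\equiv_kp'$ induce the same law on patterns. The posterior depends on the inputs only through their patterns, so $\Phi_m(p)=\Phi_m(p')$ for all $m$. $\square$
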